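# Contextual Dynamic Pricing without Proportional Hazards: Minimax Regret under an Unknown Hazard Rate Ordering

Claude

*Autonomous unpublished manuscript*

## Abstract

Regret guarantees in contextual dynamic pricing usually depend on a formula for how covariates affect valuations. Under the Cox proportional hazards model with $d$ covariates and $K$ prices, Kim, Choi and Chae gave the bound $\widetilde O(\min\{\sqrt{KT},T^{2/3}\}+\sqrt{dT})$. We show that this rate needs no such formula. It suffices that customers can be ranked, by an unknown score, so that a higher-ranked customer has a lower hazard rate at every price. This nonparametric model contains the proportional hazards and proportional odds models, and the linear and log-linear models with log-concave noise. One algorithm attains the rate on the whole model, for any covariate distribution and without smoothness, identifiability or a unique optimal price. If demand is only within $\zeta$ of the model, the regret increases by $\widetilde O(\zeta T)$. We prove a lower bound that matches in $T$, $K$ and $d$ jointly, up to logarithmic factors. We also show that the rate fails if the ordering is weakened to stochastic dominance or to single crossing of revenues.

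## 1 Introduction

In contextual dynamic pricing, a seller learns what to charge different customers from their purchase decisions. Two things are unknown: which customers will bear a higher price, and how high that price should be. A model for the valuations makes these tasks manageable, but the resulting guarantee is only as credible as the model.

We use the binary choice framework. At time $t=1,\dots,T$, the seller sees a covariate $X_t$, posts a price $P_t$ from a menu $\mathcal G$, and observes $Y_t=\mathbb 1\{V_t>P_t\}$. The valuation $V_t$ stays hidden. With demand $S(p\mid x)=\mathbb P(V_t>p\mid X_t=x)$, the cumulative regret is

$$R(T)=\sum_{t=1}^T\Big\{\sup_{p\in\mathcal G}pS(p\mid X_t)-P_tS(P_t\mid X_t)\Big\}.$$

The main semi-parametric models combine an unknown curve $S_0$ with an unknown $\beta\in\mathbb R^d$ by a fixed formula. The linear model uses $S_0(p-x^\top\beta)$ [9, 25, 27], the log-linear model uses $S_0(pe^{-x^\top\beta})$ [22], and the proportional hazards (PH) model uses $S_0(p)^{\exp(x^\top\beta)}$ [7]. Kim, Choi and Chae [17] asked what a seller gains when the menu is a finite grid. For the PH model with $K\asymp T^\gamma$ prices, they gave a Bayesian algorithm with the regret bound

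$$\widetilde O\big(\min\{\sqrt{KT},\,T^{2/3}\}+\sqrt{dT}\big).\tag{1}$$

They assume a smooth baseline, a unique optimal price, and densities bounded away from zero for the covariate and the optimal price. Their lower bound has no covariates, and they leave the dependence on $d$ open.

The bound (1) adds the cost of pricing without covariates to the cost of a $d$-dimensional parametric problem. It is natural to attribute this to the PH model having only $K+d$ parameters on the grid. We show that a qualitative property is enough. Suppose that a higher value of an unknown score, such as $x^\top\beta$, means a lower hazard rate at every price. Price elasticity equals price times hazard rate, so this says only that *customers can be ranked by price sensitivity*. Demand is then an unknown function of two variables. Even at a single price, estimating it is an isotonic regression problem with a cube-root rate. Nevertheless, (1) is attainable.

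We make three contributions.

- We give an algorithm, ProbeCP, whose expected regret is (1) whenever such a ranking exists (Theorem 5.2). The menu and the covariate distribution are arbitrary, and the score may be nonlinear. A model error of size $\zeta$ costs $\widetilde O(\zeta T)$, with no factor of $K$ or $d$.
- We prove a matching lower bound inside the PH model (Theorem 5.3). This determines the minimax regret of both models in $(T,K,d)$ up to logarithmic factors. In particular, knowing that hazards are proportional saves at most such factors.
- We show that neither of two familiar consequences of the ordering can replace it (Theorem 5.4). Stochastic dominance alone allows regret $T^{3/4}$, even with a known ranking. Single crossing of revenues along an unknown ranking allows regret $\sqrt{dKT}$.

**Table 1:** Regret bounds for unknown valuation distributions. The regularity assumptions differ between rows, and the first row suppresses $d$.

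| Method | Model for $V_t$ | Regret upper bound | Improves on small menus |
|---|---|---|---|
| [25], [27] | Linear | $\widetilde O(T^{2/3})$ | No |
| [22] | Log-linear, with second-order conditions | $\widetilde O(d^{11/4}\sqrt T)$ | No |
| [7] | PH | $\widetilde O(dT^{2/3})$ | No |
| [17] | PH | (1) | Yes |
| This paper | Any hazard rate ordering | (1) | Yes |

The main obstacle is a circularity. To evaluate a price, the seller must know which customers should get it. To identify those customers, the seller must know the price. Searching over both at once gives the product $dK$. We prove that, under the ordering, a price change that *overshoots* the right one identifies the right customers almost as well. The seller can therefore sort customers using one overshooting price, and then test all prices on one sorted group. Alternating these two steps halves the error each time, and the costs of the steps add.

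Section 2 describes the model, and Section 3 gives two structural theorems for a fixed pricing rule. Section 4 presents the algorithm, Section 5 the regret bounds, and Section 6 the limitations. All proofs are in the appendix.

### 1.1 Notation

We write $[K]=\{1,\dots,K\}$ and $a_+=\max\{a,0\}$. The letters $c$ and $C$ denote positive absolute constants that may change between occurrences. The notation $O(\cdot)$ hides only absolute constants, and $\widetilde O(\cdot)$ also hides powers of $\log T$.

### 1.2 Related works

Without covariates, the rate $T^{2/3}$ is due to Kleinberg and Leighton [18]. For linear valuations it is attained with Lipschitz noise [25] and with arbitrary bounded noise [27], and smoother noise has been studied in [9, 10, 13]. These models fix how covariates act. Linear valuations with unrestricted noise neither contain nor are contained in our model. Fully nonparametric pricing has a regret exponent that tends to one as $d$ grows [6].

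Order restrictions have also been used in bandits. Han, Zhou and Weissman [14] exploit a monotone optimal action, with a known order on contexts and feedback about actions not taken. Dey et al. [8] study rewards that are monotone in unknown indices and obtain the rate $T^{2/3}$ for one index. Lee et al. [19] obtain regret additive in the numbers of contexts and actions when the contexts form a few classes with identical rewards. Our model allows a continuum of distinct demand curves. In estimation, the closest work is that of Hütter et al. [15] on Monge matrices with unknown permutations. Replacing a parametric model by an ordering at little cost has a precedent in pairwise comparisons [21].

Several of our tools are borrowed. Comparing a rule with modifications of itself follows [4]. The inequality behind Theorem 3.2 is a monotone likelihood ratio argument [16], and iterating from an extreme action is modelled on Topkis [24]. The gate step of Section 4 combines specialist experts [12], logarithmically smoothed importance weights [20], a dual update for concave objectives [1], and a cover built from observed covariates [3]. The lower bounds use the method of [2, 18].

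## 2 Preliminaries

### 2.1 Basic setup

The pairs $(X_t,V_t)$ are i.i.d. copies of $(X,V)$, whose law is unknown. The menu $\mathcal G\subset[0,1]$ is a closed set with $K\in\{2,3,\dots,\infty\}$ elements. The seller knows $T$, $\mathcal G$ and a class $\mathcal F$ of real-valued scores on the covariate space.

### 2.2 Hazard-ordered model for $V_t$

We use two assumptions.

**(A1)** There is an $f^*\in\mathcal F$ such that, whenever $f^*(x)\le f^*(x')$ and $p\le p'$ in $\mathcal G$,

$$S(p\mid x)\le S(p\mid x')\qquad\text{and}\qquad S(p'\mid x)\,S(p\mid x')\le S(p\mid x)\,S(p'\mid x').$$

**(A2)** For a known $d\ge1$ and every $n\ge2$, the class $\mathcal F$ induces at most $n^{2d}$ weak orderings on any $n$ points.

Assumption (A1) is the hazard rate order [23], restricted to the menu. It holds whenever the conditional hazard has the form $\lambda(p,f^*(x))$ with $\lambda$ nonincreasing in its second argument. It also holds for

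$$S(p\mid x)=\bar F\big(\psi(p)-f^*(x)\big),$$

where $\psi$ is nondecreasing and $\bar F$ is a log-concave survival function. Indeed, the two sides of the second inequality evaluate $\bar F$ at pairs with equal sums, and the left pair is more spread out. Taking $\bar F(z)=\exp(-e^z)$ gives the PH model, and a logistic $\bar F$ gives proportional odds. Taking $\psi(p)=p$ or $\psi(p)=\log p$ gives the linear or log-linear model with increasing-hazard noise. The seller need not know which of these holds, if any.

Linear scores on $\mathbb R^d$ satisfy (A2), because $q=\binom n2$ hyperplanes produce at most $(2q+1)^d$ sign vectors. With coordinate vectors as covariates, this covers $d$ customer segments in a completely unknown order. Any finite class satisfies (A2) with $d=1+\log_2|\mathcal F|$. We assume the usual measurability conditions of [5], which hold in these examples.

To break ties, the seller appends an independent uniform variable $z\in[0,1]$ to each covariate. We absorb it into $X$ and let each score $f$ order covariates lexicographically by $(f(x),z)$. An *upper tail* of $f$ is a set closed upward in this order, and a *lower tail* is a set closed downward. Tails of the same kind are nested. The randomized rank of $X$ is uniformly distributed and monotone in the order, which gives the following property.

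**(T)** Let $\nu$ be a finite measure that is absolutely continuous with respect to the law of $X$. Every tail $H$ contains a tail of the same kind with any prescribed $\nu$-measure in $[0,\nu(H)]$.

### 2.3 Price blocks and gates

Until Theorem 5.2, the menu is $p_1\le\dots\le p_K$ with $K=2^m$ and $m\ge1$. We refer to prices by their indices and write $\mu_k(x)=p_kS(p_k\mid x)$. A *rule* $\pi$ maps each covariate to a distribution on $[K]$. Let $A\sim\pi(X)$, which we call the *base price*, and let

$$\Delta(\pi)=\mathbb E\big[\max_k\mu_k(X)-\mu_A(X)\big].$$

For $\ell=0,\dots,m-1$, let $\mathcal B_\ell$ be the partition of $[K]$ into consecutive *blocks* of length $2^\ell$. Each block $B$ has a sibling $B'$ in the resulting binary tree. Put $w_B=\mathbb P(A\in B)$, $\mathbb E_B=\mathbb E[\,\cdot\mid A\in B]$ and $M_B=\max_{a\in B}\mu_a$. Blocks with $w_B=0$ play no role.

Call $B$ *rising* if $B'$ lies above it, and *falling* otherwise. For a rising block, let $\le_B$ be the usual order on prices and $\preceq_B$ the order of $f^*$ on covariates. For a falling block, reverse both. Within $B'$, the relation $j\le_Bk$ thus means that $k$ is at least as far from $B$ as $j$. An *outer tail* is a set closed upward under $\preceq_B$. In both cases (A1) gives

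$$\mu_k(x)\mu_j(x')\le\mu_j(x)\mu_k(x')\qquad(x\preceq_Bx',\ j\le_Bk).\tag{2}$$

Choosing $j\in B$ to attain $M_B(x')$ yields

$$\mu_k(x)M_B(x')\le M_B(x)\mu_k(x')\qquad(x\preceq_Bx',\ k\in B').\tag{3}$$

A *gate* is a function $g(x,a)\in[0,1]$. For $k\in B'$, the *move* $(g,k)$ replaces a base price $A\in B$ by $k$ with probability $g(X,A)$. Its gain is $G_B(g,k)=\mathbb E_B[g(\mu_k-\mu_A)]$. For a parameter $\alpha\in(0,1]$, define

$$\Psi_B(g,k)=\mathbb E_B[g\mu_k]-\max\{\mathbb E_B[g\mu_A],\alpha\}\ \le\ G_B(g,k).\tag{4}$$

This is the gain when the forgone revenue is charged at no less than $\alpha$. The minimum charge rewards a gate for staying open at an unprofitable price, so that the gate still records which customers suit that price best.

## 3 Price moves under a fixed rule

In this section $\pi$ is arbitrary and (A1) holds. Define

$$\Gamma_B=\max_{k\in B'}\mathbb E_B(\mu_k-M_B)_+,$$

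and let $k^*=k^*_B$ attain the maximum. The first theorem says that one new price per block is enough to make progress.

**Theorem 3.1.** *If $\epsilon=2^{-J}$ for an integer $J\ge1$, then*

$$\Delta(\pi)\le m\epsilon+6J^2\sum_{\ell=0}^{m-1}\sum_{B\in\mathcal B_\ell}w_B\Gamma_B .$$

The second theorem concerns prices that overshoot $k^*$. Call $k^0\in B'$ *admissible* if $k^*\le_Bk^0$ and

- $\mathbb E_BS(p_{k^0}\mid X)\ge\frac34\,\mathbb E_BS(p_{k^*}\mid X)$, when $B$ is rising;
- $p_{k^0}\ge p_{k^*}/2$, when $B$ is falling.

**Theorem 3.2.** *Let $\Gamma_B>0$ and let $k^0$ be admissible. There are a power of two $\alpha\in(\Gamma_B/8,1/4]$, an outer tail $H$, and a price $k^\dagger\in B'$ with $k^\dagger\le_Bk^0$, such that*

$$\Psi_B(g,k^\dagger)\ge\frac{\Gamma_B}8-2\big(\Psi_B(\mathbb 1_H,k)-\Psi_B(g,k)\big)_+\tag{5}$$

*for every gate $g$ and every $k$ with $k^\dagger\le_Bk\le_Bk^0$.*

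Thus a gate trained at any overshooting price $k$ also works at the unknown profitable price $k^\dagger$, and its error at most doubles. The gate need not estimate $f^*$ or resemble $H$.

## 4 Proposed ProbeCP algorithm

Let $L=\lceil\log_2T\rceil$ and $D=K+d$. The algorithm runs in epochs. An epoch receives a rule $\pi$ and an accuracy $\epsilon=2^{-J}$, and returns a rule $\pi^+$. In each round it draws $A_t\sim\pi(X_t)$ and posts this price unless stated otherwise. The absolute constants $c_1,\dots,c_5$ below are chosen sufficiently large, in that order.

**Candidate gates.** Let $\mathcal H$ consist of the gates $h(x,a)=\mathbb 1\{x\in H_a\}$, where $H_1,\dots,H_K$ are tails, of either kind, of one common $f\in\mathcal F$. Observe $(X_t,A_t)$ for $\lceil c_1LD/\epsilon\rceil$ rounds. Form $\mathcal H_0$ by keeping one member of $\mathcal H$ for each pattern of values on this sample, and add the constant gate $1$.

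**Starting prices.** At level $\ell$, for $n=\lceil c_2LK/\epsilon\rceil$ rounds, post a uniformly random price from the sibling of the block containing $A_t$. Let $N_k$ be the number of sales at price $k$, and let $I=\lceil\log_{1.1}n\rceil$. For $i=0,\dots,I$, the $i$-th *start* of a rising block is the largest $k\in B'$ with $N_k\ge1.1^i$. That of a falling block is the smallest $k\in B'$ with $p_k\ge2^{-i}$. A start may fail to exist.

The next two steps use a level $\ell$, a value $\alpha$, a scale $\eta\in[\epsilon,1/2]$ and a current gate $g$. They act on a set of *active* blocks of $\mathcal B_\ell$, each with a *probe price* $k_B\in B'$.

**Gate step.** This step learns one gate for all the probe prices together. It lasts $n=\lceil c_3LD/(\eta\epsilon)\rceil$ rounds and uses $\theta=\eta/14$. An expert is a pair $(h,\mathcal C)$ with $h\in\mathcal H_0\cup\{g\}$ and $\mathcal C\subset\mathcal B_\ell$. It is *awake* on the blocks in $\mathcal C$. Initially each expert has weight $\omega=1$, and each block has a multiplier $\lambda_B=1/2$.

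Let $g_t(x,a)$ be the weighted average of $h(x,a)$ over the experts awake on the block of $a$. This is positive. If $A_t$ lies in an active block $B$, write $q=g_t(X_t,A_t)$ and proceed as follows.

- With probability $q/2$, post $k_B$ and set $\hat b=0$ and $\hat u=1-2(1-P_tY_t)/q$.
- Otherwise, post $A_t$ and set $\hat b=P_tY_t/(1-q/2)$ and $\hat u=1-\lambda_B\hat b$.

With $\xi=1/(1-\theta\hat u)$ and $h=h(X_t,A_t)$, update the experts awake on $B$ and the multiplier by

$$\omega\leftarrow\omega\,\frac{1-h+h\xi}{1-q+q\xi},\qquad \lambda_B\leftarrow\lambda_B+\theta\lambda_B(1-\lambda_B)(q\hat b-\alpha).\tag{6}$$

The step returns $\bar g=n^{-1}\sum_tg_t$.

**Price step.** This step tests many prices with the current gate. It lasts exactly $\lceil c_5LK/\epsilon^2\rceil$ rounds. Each active block $B$ uses its *visits*, the rounds with $A_t\in B$, to test in turn every $k\in B'$ with $k\le_Bk_B$.

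A test runs through $\sigma=1,\frac12,\dots,\eta$, with $n_\sigma=\lceil c_4L/\sigma^2\rceil$. On $n_\sigma$ visits it posts $A_t$ and records $g(X_t,A_t)P_tY_t$. On another $n_\sigma$ visits it applies the move $(g,k)$, recording $P_tY_t$ if the price was replaced and $0$ otherwise. Substituting the two averages in (4) gives an estimate $\widehat\Psi$. The test stops and rejects $k$ if $\widehat\Psi<-5\sigma$. If it passes $\sigma=\eta$, it accepts $k$ and stores the move $(g,k)$ with the *certificate* $\widehat\Psi-\eta$.

At the end, a block is deactivated if its tests are unfinished or it accepted no price. Otherwise its new probe is the accepted price farthest from $B$.

> **Algorithm 1** One epoch of ProbeCP
>
> **Input:** a rule $\pi$ and an accuracy $\epsilon=2^{-J}$.
>
> 1. Construct $\mathcal H_0$, and compute the starts at every level.
> 2. For each level $\ell$, each $i\in\{0,\dots,I\}$ and each $\alpha\in\{2^{-1},\dots,2^{-J}\}$:
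>    - Activate exactly the blocks of $\mathcal B_\ell$ that have an $i$-th start, take these starts as probes, and set $g=0$.
>    - For $\eta=2^{-1},\dots,2^{-J}$, run a gate step, set $g\leftarrow\bar g$, and run a price step.
> 3. For each block, keep its stored move with the largest certificate, if that certificate is positive.
>
> **Output:** the rule $\pi^+$ that draws $A\sim\pi(x)$ and a uniformly random level, and applies the kept move, if any, of the block containing $A$ at that level.

**Pricing policy.** If $L^4\sqrt{D/T}\ge1$, post any fixed price. Otherwise let $\epsilon_*$ be the largest power of two not exceeding $L^4\sqrt{D/T}$. Starting from any rule, run $240L^3$ epochs at each accuracy $\epsilon=\frac12,\frac14,\dots,\epsilon_*$, and then follow the last rule. The policy stops at time $T$, wherever it is.

A general menu is reduced first. If it has more than $\lceil T^{1/3}\rceil$ prices, cover $[0,1]$ by that many closed intervals of equal length and keep the lowest menu price in each. Then repeat the top price until the number of prices is a power of two, at least $2$.

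## 5 Regret analysis

### 5.1 Regret upper bound

We allow the model to be wrong. Let $\widetilde S$ be any demand function that satisfies (A1), and put

$$\zeta=\mathbb E\sup_{p\in\mathcal G}\big|S(p\mid X)-\widetilde S(p\mid X)\big|.$$

When $S$ itself satisfies (A1), take $\zeta=0$. The *excess* of a round is $\mu_{A_t}(X_t)-P_tS(P_t\mid X_t)$, the revenue lost by departing from the base price. The key lemma shows that an epoch improves the rule while incurring little excess.

**Lemma 5.1.** *Assume (A2), $D\le T$ and $T^{-1/2}\le\epsilon\le1/2$. An epoch has deterministic length at most $CL^5D/\epsilon^2$ and expected total excess at most $CL^5D/\epsilon$. Its output satisfies*

$$\mathbb E\,\Delta(\pi^+)\le\Big(1-\frac1{120L^3}\Big)\Delta(\pi)+C(L^3\epsilon+\zeta).$$

Iterating the lemma gives our main result.

**Theorem 5.2.** *Assume (A2). For every closed menu with $K\le\infty$ prices, every law of $(X,V)$ and every $T\ge2$, ProbeCP satisfies*

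$$\mathbb E\,R(T)\le C\Big(\min\{\sqrt{KT},T^{2/3}\}+\sqrt{dT}\Big)\log^{10}T+C\zeta T\log^3T.$$

*The constant $C$ is absolute, and the algorithm does not use $\zeta$.*

For $K\asymp T^\gamma$ and $\zeta=0$, the bound is $\widetilde O(T^{(1+\gamma)/2}+\sqrt{dT})$ when $\gamma<1/3$ and $\widetilde O(T^{2/3}+\sqrt{dT})$ otherwise. The transition identified in [17] therefore holds throughout the hazard-ordered model. With continuous prices, the seller can price $T^{1/3}$ segments of unknown rank at the regret rate of a single segment. The last term may be compared with the general reduction of [11], which pays $\zeta\sqrt K\,T$ for a uniform model error $\zeta$.

### 5.2 Regret lower bound

In this subsection the menu is the grid $p_k=\frac12+\frac k{2K}$, $k\in[K]$, with $K\ge2$, and $T\ge16$.

**Theorem 5.3.** *Let $d\le T$. For every policy there is a PH model, with $X$ uniform on the coordinate vectors of $\mathbb R^d$ and $\|\beta\|_\infty\le1$, in which*

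$$\mathbb E\,R(T)\ge c\big(\min\{\sqrt{KT},T^{2/3}\}+\sqrt{dT}\big).$$

The first term is the non-contextual bound of [17, 18]. The covariates here are discrete, so the theorem concerns the PH model without the density conditions of [17].

Assumption (A1) implies that demand increases with the score. It also implies that the revenue advantage of a higher price never changes from positive to negative as the score increases. Neither property alone gives (1), and the linear model without a condition on its noise does not give it either.

**Theorem 5.4.** *For every policy, each of the following classes contains an instance with the stated expected regret.*

1. *$X$ is scalar and $S(p\mid x)$ is nondecreasing in $x$. The regret is at least $c\min\{K^{1/3}T^{2/3},T^{3/4}\}$.*
2. *There is a $\beta\in\mathbb R^d$ such that the sign of $\mu_k(x)-\mu_j(x)$ is nondecreasing in $x^\top\beta$ for all $j<k$. If $dK^3\le T$, the regret is at least $c\sqrt{dKT}$.*
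3. *$X$ is scalar and $V$ is $X$ plus independent noise. If $K^3\le T$, the regret is at least $cT^{2/3}$.*

For $d=K=T^{1/4}$, the first two classes have regret at least of order $T^{3/4}$, against $\widetilde O(T^{5/8})$ under (A1). Part 3 shows that even a two-price menu does not help in the unrestricted linear model. By Theorem 5.2, it does help once the noise has an increasing hazard. Related constructions appear in [8] for part 1, and in [26], with continuous prices, for part 3.

## 6 Discussion

Our results concern statistical rates. Algorithm 1 enumerates $T^{O(K+d)}$ experts, its logarithmic factors are large, and we report no experiments. Its guarantee is in expectation, whereas the bound of [17] is a high-probability bound for a practical method. Whether a polynomial-time algorithm attains (1) under (A1) remains open.

The i.i.d. assumption cannot simply be dropped. Take the menu $\{\frac12,1\}$, and let the valuation be just above $\frac12$ or just above $1$ according to whether a scalar covariate is below or above a uniformly random threshold. Then (A1) holds. If the covariates follow a bisection search for the threshold, each valuation is a fair coin given the past, and every policy has expected regret at least $T/4$.

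# Appendix

Appendix A proves the two structural theorems, which are the only places where the upper bound uses (A1). Appendix B.1 analyses the four subroutines and combines them with those theorems. Appendix B.2 sums over epochs, and Appendix B.3 proves the lower bounds. Appendix C contains two probability lemmas.

## A Proofs for Section 3

### A.1 Proof of Theorem 3.1

Let $\{A\}=B_0\subset\dots\subset B_m=[K]$ be the blocks containing $A$. Since $M_{B_{\ell+1}}-M_{B_\ell}=(M_{B_\ell'}-M_{B_\ell})_+$, telescoping gives

$$\Delta(\pi)=\sum_{\ell}\sum_{B\in\mathcal B_\ell}w_B\,\mathbb E_B(M_{B'}-M_B)_+.\tag{7}$$

Fix $B$ and $s\in[\epsilon,1]$, and let $F=\{M_{B'}-M_B>s\}$. Partition the covariate space into

$$E_0=\{M_B<s/2\},\qquad E_i=\{2^{i-2}s\le M_B<2^{i-1}s\},\quad 1\le i\le J+2.$$

We claim that for each $i$ there is a single $k\in B'$ with $\mu_k-M_B>s/2$ throughout $F\cap E_i$.

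The set $F\cap E_0$ is covered by the sets $\{\mu_k>s\}$, $k\in B'$. These are upper tails by the first inequality in (A1), so one of them contains the others. Its index $k$ has the required property.

For $i\ge1$, put $r=2^{i-2}s$. The set $F\cap E_i$ is covered by the sets $E_i\cap\{\mu_k/M_B>1+s/(2r)\}$, which are nested by (3). On the largest, $\mu_k-M_B>sM_B/(2r)\ge s/2$. This proves the claim.

Markov's inequality now gives $\mathbb P(F\mid A\in B)\le2(J+3)\Gamma_B/s$. Integrating over $s$,

$$\mathbb E_B(M_{B'}-M_B)_+\le\epsilon+2(J+3)J(\log2)\,\Gamma_B\le\epsilon+6J^2\Gamma_B.$$

Substituting in (7) completes the proof. ∎

### A.2 Proof of Theorem 3.2

Write $\mu_*=\mu_{k^*}$, $S_k=S(p_k\mid\cdot)$ and $\nu(H)=\mathbb E_B[\mathbb 1_H\mu_*]$.

*Step 1: an outer tail keeps its share of the gain.* Let $H_1$ be the smallest outer tail containing $\{\mu_*>M_B\}$. By (3), $\mu_*\ge M_B$ on $H_1$, and $\varphi=1-M_B/\mu_*$ is nondecreasing under $\preceq_B$ on $\{\mu_*>0\}$. We have $\int_{H_1}\varphi\,d\nu=\Gamma_B$ and $W:=\nu(H_1)\ge\Gamma_B$. For an outer tail $H\subset H_1$, the average of $\varphi$ over $H$ is at least its average over $H_1$. Since $\mu_A\le M_B$ when $A\in B$,

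$$\mathbb E_B[\mathbb 1_H(\mu_*-\mu_A)]\ge\int_H\varphi\,d\nu\ge\Gamma_B\,\nu(H)/W.\tag{8}$$

*Step 2: overshooting loses at most half the revenue.* We find an outer tail $H_2\subset H_1$ with $\nu(H_2)\ge W/2$ and

$$\mu_k\ge\mu_j/2\ \text{ on }H_2\qquad\text{whenever }k^*\le_Bj\le_Bk\le_Bk^0.\tag{9}$$

If $B$ is falling, then $S_k\ge S_j$ and $p_k\ge p_{k^0}\ge p_j/2$, so $H_2=H_1$ works.

If $B$ is rising, let $H_0=\{S_{k^*}>0,\ S_{k^0}\ge S_{k^*}/2\}$, which is an upper tail by (A1). We have $S_{k^*}\ge S_{k^0}$ everywhere and $S_{k^*}\le2(S_{k^*}-S_{k^0})$ outside $H_0$. Admissibility therefore gives $\mathbb E_B[\mathbb 1_{H_0^c}S_{k^*}]\le\frac12\mathbb E_BS_{k^*}$, so $\nu(H_0)\ge W/2$. Let $H_2$ be the smaller of the nested sets $H_0$ and $H_1$. On it, $\mu_k\ge p_jS_{k^0}\ge p_jS_{k^*}/2\ge\mu_j/2$.

*Step 3: choice of $\alpha$ and $H$.* Let $\alpha$ be the power of two in $(W/8,W/4]$. If $\mathbb E_B[\mathbb 1_{H_2}\mu_A]\le\alpha$, take $H=H_2$. Then $\Psi_B(\mathbb 1_H,k^*)\ge W/2-W/4\ge\Gamma_B/4$. Otherwise, use (T) to choose an outer tail $H\subset H_2$ with $\mathbb E_B[\mathbb 1_H\mu_A]=\alpha$. Then $\nu(H)\ge\alpha>W/8$, and (8) applies. In both cases,

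$$\mathbb E_B[\mathbb 1_H\mu_A]\le\alpha,\qquad\Psi_B(\mathbb 1_H,k^*)\ge\Gamma_B/8.\tag{10}$$

*Step 4: transfer between prices.* Among the prices from $k^*$ to $k^0$, let $k^\dagger$ be the maximizer of $\Psi_B(\mathbb 1_H,\cdot)$ farthest from $B$. Then $\Psi_B(\mathbb 1_H,k^\dagger)\ge\Gamma_B/8$, which proves (5) for $k=k^\dagger$.

For any other $k$ in the stated range, $\mathbb E_B[\mathbb 1_H\mu_k]<\mathbb E_B[\mathbb 1_H\mu_{k^\dagger}]$. Together with (9), this shows that

$$\kappa=\sup\{\mu_{k^\dagger}(x')/\mu_k(x'):x'\in H,\ \mu_{k^\dagger}(x')>0\}\in(1,2].$$

By definition, $\mu_{k^\dagger}\le\kappa\mu_k$ on $H$. If $x\notin H$, then $x\preceq_Bx'$ for every $x'\in H$, so (2) gives $\mu_{k^\dagger}(x)\ge\kappa\mu_k(x)$. For every gate $g$ we thus have, pointwise,

$$(\mathbb 1_H-g)\,\mu_{k^\dagger}\le\kappa\,(\mathbb 1_H-g)\,\mu_k.$$

Let $e=(\mathbb E_B[g\mu_A]-\alpha)_+$. By (10) and $\kappa\ge1$,

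$$\begin{aligned}\Psi_B(\mathbb 1_H,k^\dagger)-\Psi_B(g,k^\dagger)&=\mathbb E_B[(\mathbb 1_H-g)\mu_{k^\dagger}]+e\\&\le\kappa\big(\mathbb E_B[(\mathbb 1_H-g)\mu_k]+e\big)=\kappa\big(\Psi_B(\mathbb 1_H,k)-\Psi_B(g,k)\big).\end{aligned}$$

Since $\kappa\le2$, this proves (5). ∎

## B Proofs for Section 5

### B.1 Proof of Lemma 5.1

The hypotheses give $m,J\le L$ and $J\le I=O(L)$. Each probability statement below is conditional on the history before the subroutine in question.

We apply Section 3 to $\widetilde S$, keeping the actual law of $(X,A)$. Thus $\Gamma_B$, $k^*$ and admissibility refer to $\widetilde S$, while $\mu$, $\Psi_B$, $G_B$ and $\Delta$ refer to the true demand. Put $\zeta_B=\mathbb E_B\max_k|S(p_k\mid X)-\widetilde S(p_k\mid X)|$. Call a block with $w_B>0$ *heavy* if

$$w_B\Gamma_B\ge400\big(w_B\epsilon+\epsilon|B|/K+w_B\zeta_B\big).\tag{11}$$

At each level, the other blocks contribute at most $800\epsilon+400\zeta$ to $\sum_Bw_B\Gamma_B$.

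**Lemma B.1.** *We have $\log|\mathcal H_0|=O(LD)$. With probability at least $1-T^{-3}$, every $h\in\mathcal H$ has an $h'\in\mathcal H_0$ with $\mathbb P(h(X,A)\ne h'(X,A))\le\epsilon$.*

*Proof.* An ordering of $n$ points has at most $2n$ tails. By (A2), $\mathcal H$ has at most $n^{2d}(2n)^K$ patterns on $n$ points, which gives the first claim. The sets $\{h\neq h'\}$ with $h,h'\in\mathcal H$ have at most $(4n)^{4D}$ patterns on $2n$ points. Lemma C.1 with $n=\lceil c_1LD/\epsilon\rceil$ gives the second claim. ∎

**Lemma B.2.** *With probability at least $1-T^{-3}$, every heavy block of a given level has an admissible start.*

*Proof.* If $B$ is falling, then $p_{k^*}\ge\Gamma_B\ge\epsilon$. The start with $2^{-i}\le p_{k^*}<2^{1-i}$ is admissible.

Let $B$ be rising. Write $s_k=\mathbb E_BS(p_k\mid X)$, and define $\tilde s_k$ likewise. By (11), $|s_k-\tilde s_k|\le\Gamma_B/400\le\tilde s_{k^*}/400$. For $k\in B'$, the count $N_k$ is binomial with mean $nw_Bs_k/|B|$. Hence (11) gives $\bar N:=\mathbb EN_{k^*}\ge c_2L$. By Chernoff's bound and a union bound, the following holds for all heavy rising blocks with probability at least $1-T^{-3}$:

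$$N_{k^*}\ge0.95\bar N,\qquad N_k\le0.85\bar N\ \text{ for all }k\in B'\text{ with }s_k\le0.8s_{k^*}.$$

Choose $i$ with $1.1^i\le N_{k^*}<1.1^{i+1}$. The $i$-th start satisfies $k^0\ge k^*$ and $N_{k^0}>N_{k^*}/1.1>0.85\bar N$. Hence $s_{k^0}>0.8s_{k^*}$, and so $\tilde s_{k^0}\ge\frac34\tilde s_{k^*}$. ∎

**Lemma B.3.** *With probability at least $1-T^{-3}$, a gate step with input $g$ and output $\bar g$ satisfies*

$$\sum_{B\text{ active}}w_B\big(\Psi_B(h,k_B)-\Psi_B(\bar g,k_B)-\eta\big)_+\le\epsilon\qquad\text{for all }h\in\mathcal H_0\cup\{g\}.\tag{12}$$

*If the event of Lemma B.1 also holds, the left side is at most $3\epsilon$ for all $h\in\mathcal H$.*

*Proof.* Define

$$\mathcal L_B(h,\lambda)=\mathbb E_B[h(\mu_{k_B}-\lambda\mu_A)]-(1-\lambda)\alpha.$$

This is affine in each argument, and $\Psi_B(h,k_B)=\min_{\lambda\in[0,1]}\mathcal L_B(h,\lambda)$, with the minimum attained in $\{0,1\}$. Write $\lambda_{B,t}$ for the multiplier before round $t$. Let $\bar\omega=3^K(|\mathcal H_0|+1)$ and $\Lambda=\log(2\bar\omega^2T^3)=O(LD)$. We apply Lemma C.2 to at most $2\bar\omega$ processes, each with $\delta=1/(2\bar\omega T^3)$.

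*The weights.* Condition on the past and on $(X_t,A_t)$, with $A_t$ in an active block $B$. Then $\hat b\in[0,2]$ has mean $\mu_A$, and $\hat u\le1$ has mean $u=\mu_{k_B}-\lambda_{B,t}\mu_A$. Also $\mathbb E\hat u^2\le1+(q/2)(2/q)^2\le3/q$. Since $\xi\le1+\theta\hat u+2\theta^2\hat u^2$,

$$q\,\mathbb E(\xi-1)\le\theta qu+6\theta^2,\qquad\mathbb E\,\xi^{-1}=1-\theta u.$$

Convexity gives $(1-h+h\xi)^{-1}\le1-h+h/\xi$. For an awake expert, therefore,

$$\mathbb E\frac{\omega_t}{\omega_{t+1}}\le(1-h)\,\mathbb E(1-q+q\xi)+h\,\mathbb E\Big(q+\frac{1-q}\xi\Big)\le1-\theta(h-q)u+6\theta^2.$$

The update (6) preserves the total weight, so no weight exceeds $\bar\omega$. Average over $(X_t,A_t)$ and apply Lemma C.2. For every $h\in\mathcal H_0\cup\{g\}$ and every set $\mathcal C$ of active blocks,

$$\sum_{t}\sum_{B\in\mathcal C}w_B\big[\mathcal L_B(h,\lambda_{B,t})-\mathcal L_B(g_t,\lambda_{B,t})-6\theta\big]\le\Lambda/\theta.\tag{13}$$

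*The multipliers.* Put $v_B(1)=\lambda_B$ and $v_B(0)=1-\lambda_B$. A visit to $B$ multiplies $v_B(\iota)$ by $1+z$, where $z=\theta(\iota-\lambda_B)(q\hat b-\alpha)$. Since $|z|\le2\theta\le\frac12$, both values stay positive, and $(1+z)^{-1}\le1-z+8\theta^2$. Moreover,

$$(\iota-\lambda)\big(\mathbb E_B[g_t\mu_A]-\alpha\big)=\mathcal L_B(g_t,\lambda)-\mathcal L_B(g_t,\iota).$$

For each $\mathcal C$ and each choice of $\iota_B\in\{0,1\}$, the product $\prod_{B\in\mathcal C}v_B(\iota_B)$ grows by a factor of at most $2^K$ in total. There are at most $3^K$ such products. Lemma C.2 gives

$$\sum_t\sum_{B\in\mathcal C}w_B\big[\mathcal L_B(g_t,\lambda_{B,t})-\mathcal L_B(g_t,\iota_B)-8\theta\big]\le\Lambda/\theta.\tag{14}$$

All of these inequalities hold together with probability at least $1-T^{-3}$. Choose $\iota_B$ to minimize $\mathcal L_B(\bar g,\cdot)$, add (13) and (14), and divide by $n$:

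$$\sum_{B\in\mathcal C}w_B\big[\Psi_B(h,k_B)-\Psi_B(\bar g,k_B)-\eta\big]\le\frac{28\Lambda}{\eta n}\le\epsilon.$$

Taking $\mathcal C$ to be the blocks with a positive summand proves (12). The last claim follows from $\sum_Bw_B|\Psi_B(h,k_B)-\Psi_B(h',k_B)|\le2\,\mathbb P(h\ne h')$. ∎

**Lemma B.4.** *With probability at least $1-T^{-3}$, a price step has two properties. Every estimate computed at accuracy $\sigma$ satisfies $|\widehat\Psi-\Psi_B(g,k)|\le\sigma$. Every active block with $w_B\eta^2\ge\epsilon^2|B|/K$ finishes its tests.*

*Proof.* The data at successive visits to $B$ are i.i.d. The two kinds of record lie in $[0,1]$ and have means $\mathbb E_B[g\mu_A]$ and $\mathbb E_B[g\mu_k]$. There are at most $2K(J+1)$ averages. By Hoeffding's inequality, all are within $\sigma/2$ of their means with probability at least $1-T^{-3}/2$.

A block needs at most $2|B|\sum_\sigma n_\sigma\le6c_4L|B|/\eta^2$ visits. Under the stated condition, its number of visits is binomial with mean at least $c_5L|B|/\eta^2$. For $c_5\ge12c_4$, Chernoff's bound and a union bound give the second property. ∎

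*Proof of Lemma 5.1.* An epoch contains $m(I+1)J^2=O(L^4)$ gate steps and as many price steps. Each lasts $O(LD/\epsilon^2)$ rounds, which gives the bound on the length. Let $\Omega$ be the event that Lemmas B.1–B.4 hold in every call. Then $\mathbb P(\Omega^c)=O(L^4T^{-3})=O(\epsilon)$.

*Excess.* Replace the excess of each round by its conditional expectation given the past. In a price step, condition also on the block visited. This leaves the expected total unchanged. On $\Omega^c$ the total is at most the length, so $\Omega^c$ contributes $O(L^5D/\epsilon)$. The rounds used for $\mathcal H_0$ and the starts contribute $O(L^2D/\epsilon)$. It remains to bound each step by $O(LD/\epsilon)$ on $\Omega$.

In a price step, a test reaches accuracy $\sigma$ only if $\Psi_B(g,k)\ge-12\sigma$. This is trivial for $\sigma=1$, and otherwise follows from passing at accuracy $2\sigma$. The conditional excess of a visit is $0$ or $-G_B(g,k)$, so it is at most $12\sigma$ by (4). The total is $O(K\sum_\sigma\sigma n_\sigma)=O(LK/\eta)$.

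At the beginning of a gate step, every active block has $\Psi_B(g,k_B)\ge-12\eta$. This is trivial for $\eta=\frac12$, and otherwise holds because $k_B$ was accepted at scale $2\eta$. By (4), and by (12) with $h=g$, the total for the step is

$$-\frac n2\sum_{B\text{ active}}w_BG_B(\bar g,k_B)\le\frac n2(12\eta+\eta+\epsilon)\le7n\eta=O(LD/\epsilon).$$

*Improvement.* Work on $\Omega$ and fix a level. For each heavy block, choose an admissible start $k_B^0$, with index $i_B$. Let $\alpha_B,H_B,k_B^\dagger$ be given by Theorem 3.2. Since $\alpha_B>\Gamma_B/8\ge\epsilon$, Algorithm 1 includes the run with $(i,\alpha)=(i_B,\alpha_B)$.

Define $h^*(x,a)=\mathbb 1\{x\in H_B\}$ for $a$ in a heavy block $B$, and $h^*=0$ otherwise. All these sets are tails of $f^*$, so $h^*\in\mathcal H$. Passing from $\widetilde S$ to $S$ changes each value of $\Psi_B$ by at most $2\zeta_B$. In (5) this costs at most $10\zeta_B\le\Gamma_B/40$. Hence, in the run $(i_B,\alpha_B)$,

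$$\Psi_B(\bar g,k_B^\dagger)\ge\frac{\Gamma_B}{10}-2\big(\Psi_B(h^*,k_B)-\Psi_B(\bar g,k_B)\big)_+\qquad\text{if }k_B^\dagger\le_Bk_B\le_Bk_B^0.\tag{15}$$

Let $\eta_B$ be the power of two in $(\Gamma_B/240,\Gamma_B/120]$. By (11), $\eta_B\ge\epsilon$. The arithmetic–geometric mean inequality in (11) gives $w_B\Gamma_B^2\ge800^2\epsilon^2|B|/K$. So, whenever it is active, $B$ finishes its tests at every scale $\eta\ge\eta_B$.

Call a heavy block *missed* if, in the run $(i_B,\alpha_B)$, it is active in a gate step with $\eta\ge\eta_B$ for which

$$\Psi_B(h^*,k_B)-\Psi_B(\bar g,k_B)>2\eta.$$

Such a block contributes more than $w_B\eta\ge w_B\Gamma_B/240$ to the sum in Lemma B.3. The blocks missed in one gate step therefore have $\sum w_B\Gamma_B\le720\epsilon$. All missed blocks of the level have $\sum w_B\Gamma_B=O(L^3\epsilon)$.

Now let $B$ be heavy and not missed. We show by induction that, at the beginning of each scale $\eta\ge\eta_B$ of its run, $B$ is active and $k_B^\dagger\le_Bk_B\le_Bk_B^0$. This holds initially. If it holds at scale $\eta$, then (15) gives

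$$\Psi_B(\bar g,k_B^\dagger)\ge\Gamma_B/10-4\eta.$$

Every estimate for $k_B^\dagger$ is then at least $-4\eta-\sigma\ge-5\sigma$, so $k_B^\dagger$ is accepted. The new probe is the farthest accepted price, so it lies between $k_B^\dagger$ and the old probe. This completes the induction. At scale $\eta_B$, the move $(\bar g,k_B^\dagger)$ receives a certificate of at least $\Gamma_B/10-6\eta_B\ge\Gamma_B/20$.

On $\Omega$, every certificate is a lower bound on the gain of its move. Therefore

$$\Delta(\pi)-\Delta(\pi^+)\ge\frac1{20m}\sum_\ell\sum_{B\in\mathcal B_\ell}w_B\Gamma_B-C(L^3\epsilon+\zeta).$$

Theorem 3.1, applied to $\widetilde S$, shows that the double sum is at least $(\Delta(\pi)-2\zeta-m\epsilon)/(6J^2)$. The event $\Omega^c$ adds at most $O(\epsilon)$ to $\mathbb E\Delta(\pi^+)$. Since $mJ^2\le L^3$, the lemma follows. ∎

### B.2 Proof of Theorem 5.2

Lowering a price by $\delta$ loses at most $\delta$ in expected revenue. Thinning the menu, when it occurs, therefore costs at most $T^{2/3}$, and padding at most doubles its size. Neither increases $\zeta$. It suffices to prove

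$$\mathbb ER(T)=O\big(L^{10}\sqrt{DT}+L^3\zeta T\big)$$

for the reduced menu. This is trivial if $L^4\sqrt{D/T}\ge1$. Otherwise $D\le T$ and $T^{-1/2}\le\epsilon_*\le\frac12$, so Lemma 5.1 applies to every epoch. The regret of each round is nonnegative, so we may let all epochs run to completion, even beyond time $T$.

Put $\rho=1/(120L^3)$ and write Lemma 5.1 as

$$\mathbb E\Delta(\pi^+)\le(1-\rho)\Delta(\pi)+\rho(a\epsilon+b),\qquad 1\le a=O(L^6),\quad b=O(L^3\zeta).$$

Suppose that $\mathbb E\Delta\le4a\epsilon+b$ when the epochs of accuracy $\epsilon$ begin, as is true for $\epsilon=\frac12$. After $j$ of them,

$$\mathbb E\Delta\le a\epsilon+b+3a\epsilon(1-\rho)^j.$$

For $j=240L^3$ this is at most $2a\epsilon+b$, which is the supposition for $\epsilon/2$. So $\mathbb E\Delta\le4a\epsilon+b$ in every epoch of accuracy $\epsilon$.

The expected regret of an epoch is its length times $\mathbb E\Delta(\pi)$, plus its expected excess. Apart from the term $b$, this is $O(L^{11}D/\epsilon)$, and the sum over epochs is $O(L^{14}D/\epsilon_*)$. The total length of the epochs is $O(L^8D/\epsilon_*^2)=O(T)$, so $b$ contributes $O(bT)$. The final rule contributes at most $(2a\epsilon_*+b)T$. Altogether,

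$$\mathbb ER(T)=O\big(L^{14}D/\epsilon_*+L^6\epsilon_*T+L^3\zeta T\big)=O\big(L^{10}\sqrt{DT}+L^3\zeta T\big).\qquad∎$$

### B.3 Proofs of Theorems 5.3 and 5.4

For $2\le M\le K$, let $q_j=p_{\lfloor jK/M\rfloor}$ for $j\in[M]$, and let $q_0=0$. Then $q_M=1$ and $q_{j+1}-q_j\ge1/(4M)$. We take demand to be constant on each set $\mathcal G\cap(q_{j-1},q_j]$. Rounding a price up to the next $q_j$ then preserves the feedback and does not reduce revenue. We may therefore assume that only the $q_j$ are posted.

**Lemma B.5.** *Let there be $N$ equally likely customer types, with $NM^3\le T$, and put $\epsilon=\frac1{32}\sqrt{NM/T}$. Fix $a_1,\dots,a_N\in[\frac18,\frac14]$. For each $\phi:[N]\to[M]$, the revenues*

$$r_j(i)=q_jS(q_j\mid i)=a_i+\epsilon\,\mathbb 1\{j=\phi(i)\}$$

*define a valid demand function. For uniformly random $\phi$, every policy has expected regret at least $\sqrt{NMT}/128$.*

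*Proof.* We have $\epsilon\le1/(32M)$, so all purchase probabilities lie in $[\frac18,\frac34]$. Demand is nonincreasing in the price because

$$r\ge\tfrac18,\quad r'-r\le\tfrac1{32M}\quad\Longrightarrow\quad r'/r\le1+\tfrac1{4M}\le q_{j+1}/q_j.\tag{16}$$

Fix a type $i$ and the other values of $\phi$. Let $\mathbb P_j$ be the law of the history when $\phi(i)=j$, and let $\mathbb P_0$ be the law when the $\epsilon$ term is removed for type $i$. Let $n_j$ count the offers of $q_j$ to type $i$. The chain rule gives

$$\mathrm{KL}(\mathbb P_0,\mathbb P_j)\le\frac{(2\epsilon)^2}{7/64}\,\mathbb E_0n_j\le37\epsilon^2\,\mathbb E_0n_j,\qquad\sum_j\mathbb E_0n_j=T/N.$$

By the Pinsker and Jensen inequalities, the average over $j$ of the total variation distance is at most $\sqrt{37\epsilon^2T/(2NM)}\le\frac14$. In each round, the average probability that a customer of type $i$ would be offered $q_{\phi(i)}$ is thus at most $\frac1M+\frac14\le\frac34$. Every other price loses $\epsilon$, so the expected regret is at least $\epsilon T/4$. ∎

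*Proof of Theorem 5.3.* It suffices to obtain each term separately. For the first, take $\beta=0$, so that the covariate carries no information. Apply Lemma B.5 with $N=1$ and $M=\min\{K,\lfloor T^{1/3}\rfloor\}$.

For the second, take $M=2$, $S_0(q_j)=1/(4q_j)$, and $\beta$ uniform on $\{-\epsilon,\epsilon\}^d$ with $\epsilon\le1$. The revenue of $q_j$ at the $i$-th coordinate vector is $4^{-e^{\beta_i}}q_j^{1-e^{\beta_i}}$. Since $q_1\le\frac78$ and $q_2=1$, the sign of $\beta_i$ determines the better price, and the other loses at least $c\epsilon$.

The purchase probabilities are Lipschitz in $\beta_i$ and bounded away from $0$ and $1$. Changing the sign of $\beta_i$ therefore gives a divergence of at most $C\epsilon^2T/d$. Take $\epsilon$ to be a small constant times $\sqrt{d/T}$, so that the total variation distance is at most $\frac12$. Each round then uses the wrong price with average probability at least $\frac14$, and the regret is at least $c\sqrt{dT}$. ∎

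*Proof of Theorem 5.4.* Each part uses Lemma B.5.

*Part 1.* Take $M=\min\{K,\lfloor T^{1/4}\rfloor\}$ and $N=\lfloor(T/M)^{1/3}\rfloor\ge M$. Then $NM^3\le N^3M\le T$ and $N\epsilon\le\frac1{32}$. Let $X=i$ and $a_i=\frac18+(i-1)\epsilon$. Then $r_j(i)$ is nondecreasing in $i$ for every $\phi$, and $\sqrt{NMT}\ge cM^{1/3}T^{2/3}$.

*Part 2.* Take $M=K$, $N=d$ and $a_i=\frac18$. Let the types be the coordinate vectors and put $\beta_i=\phi(i)$. Subtract $\tau(j-\phi(i))^2$ from $r_j(i)$. For small $\tau>0$ the demand remains valid, because the spacing $1/(2K)$ leaves slack in (16). For $j<k$, the sign of $r_k(i)-r_j(i)$ is now the sign of $2\phi(i)-j-k$, which is nondecreasing in $\beta_i$. For a fixed policy, the expected regret is continuous in $\tau$, so it is at least $c\sqrt{dKT}$ for small $\tau$.

*Part 3.* Take $M=K$, $N=\lfloor T^{1/3}/K\rfloor$ and $a_i=\frac18+(i-1)\epsilon$, so that $N\epsilon\le1/(32K)$. Give type $i$ the covariate $x_i=i/(4KN)$. The points $p_k-x_i$ are distinct, and those with index $k$ lie below those with index $k+1$. Set $\bar F(p_k-x_i)=r_k(i)/p_k$.

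For fixed $k$, this is nonincreasing in the argument because $r_k(i)$ is nondecreasing in $i$. Between consecutive values of $k$, it is nonincreasing by (16), since all revenues differ by at most $N\epsilon$. So $\bar F$ extends to the survival function of a noise variable. Finally, $\sqrt{NKT}\ge cT^{2/3}$. ∎

## C Technical Lemmas

**Lemma C.1** (the $\epsilon$-net theorem [5]). *Consider a suitably measurable class of sets with at most $\Pi(n)$ patterns on any $n$ points, and an i.i.d. sample of size $n\ge8/\epsilon$. The probability that some set of measure greater than $\epsilon$ contains no sample point is at most $2\Pi(2n)2^{-\epsilon n/2}$.*

**Lemma C.2.** *Let $Q_1,\dots,Q_{n+1}$ be positive random variables with $Q_{n+1}\le\bar\omega Q_1$ for a constant $\bar\omega$. Suppose that $Q_t$ and $y_t$ are determined by the history before round $t$, and that $\mathbb E[Q_t/Q_{t+1}\mid\text{that history}]\le1-y_t$. Then $\sum_{t=1}^ny_t\le\log(\bar\omega/\delta)$ with probability at least $1-\delta$.*

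*Proof.* Since $1-y\le e^{-y}$, the product $\prod_te^{y_t}Q_t/Q_{t+1}$ has expectation at most one. It is at least $\exp(\sum_ty_t)/\bar\omega$, so Markov's inequality gives the claim. ∎
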